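\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\np}{\textbf{NP}}
\newcommand{\pp}{\textbf{PP}}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{problem}{Problem}

\title{Hardness of Itemset Queries by Merging Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tatti proved that, given consistent frequencies for an antimonotonic family of itemsets, it is \np-complete to decide whether the frequency of a query can exceed a threshold. We give a simpler proof. A \textsc{3SAT} formula becomes a data set with two items in each row, and a satisfying assignment tells us which rows to merge. The proof needs neither inclusion--exclusion nor a distribution over truth assignments, and the known itemsets have size at most two. Small changes to the construction give Tatti's two other results: the Maximum Entropy query is \pp-hard and testing consistency is \np-complete.
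\end{abstract}

\section{Introduction}

Take a data set with two rows, $\{x,a\}$ and $\{y,b\}$. Suppose that we are told only that each of $x$, $y$, $a$, $b$, $x\land a$ and $y\land b$ has probability $1/2$. Can $a\land b$ have positive probability? It can: move all four items into one row and leave the other row empty. None of the six numbers changes. Now suppose that we are also told that $x\land y$ has probability $0$. The numbers force $a$ to coincide with $x$ and $b$ with $y$, so this time the answer is no.

In the general question we know the probabilities of a family of conjunctions, closed under taking subconjunctions, and ask how probable another conjunction can be. Tatti~\cite{tatti} showed that comparing this maximum with a threshold is \np-complete. He also showed that the corresponding question for the Maximum Entropy estimate is \pp-hard, and that testing the given probabilities for consistency is \np-complete.

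We show that the example above already contains the proof of the main theorem. We write a few rows for each clause of a formula, and forbid two rows to be merged when they contradict each other. Tatti's reduction builds a distribution over all truth assignments, evaluates its marginals, and proves by inclusion--exclusion that the given probabilities determine those marginals. These three steps disappear from the proof of the main theorem.

Besides~\cite{tatti}, the closest work is that of Kaski, Mannila and Mohapatra~\cite{kmm}. They use similar sparse instances, but rely on the \np-hardness of the fractional chromatic number, whereas we start directly from \textsc{3SAT}. Section~\ref{sec:related} compares the proofs and lists what we borrow.

\section{Preliminaries}

Fix a finite set of \emph{items}. An \emph{itemset} is a set of items, and we write $xy$ for $\{x,y\}$. A family of itemsets is \emph{antimonotonic} if it is closed under taking subsets.

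A \emph{row} is a binary vector indexed by the items, which we identify with the set of items having value $1$. Let $q$ be a distribution on rows. The \emph{rows of $q$} are those having positive probability. The \emph{frequency} of an itemset is the probability that a row drawn from $q$ contains it. A \emph{data set} is a list of rows, regarded as a distribution by drawing a member of the list uniformly.

Given a family $\F$ and a number $\theta(F)$ for each $F\in\F$, we say that $q$ \emph{satisfies} $\theta$ if each $F\in\F$ has frequency $\theta(F)$ under $q$. If such a $q$ exists, $\theta$ is \emph{consistent}.

All reductions are polynomial-time many-one reductions. In a 3CNF formula we assume, as usual, that every clause has three distinct variables and that every variable occurs. To arrange this, drop repeated literals and tautological clauses, repeatedly replace a short clause $C$ by $(C\lor v)\land(C\lor\neg v)$ with $v$ new, and drop unused variables. None of these steps changes the fraction of satisfying assignments.

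\section{The Upper Bound Query is NP-complete}

The main theorem of~\cite{tatti} states that the following problem is \np-complete.

\begin{problem}[\textsc{MaxQueryDec}]
The input is an antimonotonic family $\F$ of $N$ itemsets, consistent rational frequencies $\theta$ for $\F$, an itemset $B$ and a rational number $b$. Does $B$ have frequency greater than $b$ under some distribution satisfying $\theta$?
\end{problem}

Membership follows from the standard small-support argument~\cite{gkp,tatti}, which we include for completeness.

\begin{thm}\label{thm:np}
\textsc{MaxQueryDec} belongs to \np.
\end{thm}

\begin{proof}
The distributions satisfying $\theta$ are the non-negative solutions of $N+1$ linear equations, one for each itemset and one for the total mass. Among those maximising the frequency of $B$, choose $q$ with the smallest support. The columns of the system indexed by this support are linearly independent. Otherwise we could move $q$ in both directions along a dependence. By optimality the frequency of $B$ would stay constant, and we could continue until a probability vanished.

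Hence $q$ has at most $N+1$ rows, and these form the certificate. The verifier solves the system restricted to them by Gaussian elimination, which takes polynomial time~\cite{edmonds}. It accepts if the solution is unique, is non-negative, and gives $B$ a frequency greater than $b$.
\end{proof}

We now come to the reduction.

\begin{thm}\label{thm:main}
\textsc{3SAT} reduces to \textsc{MaxQueryDec}. This holds even if $b=0$, the members of $\F$ have at most two items, and a data set satisfying $\theta$ is supplied with the input.
\end{thm}

\begin{proof}
Let $R$ be a formula with clauses $C_1,\ldots,C_M$. For each clause $C_i$ take an item $c_i$ and a set $X_i$ of seven new items, one for each assignment to its three variables that satisfies it. Two such assignments \emph{clash} if they give some variable different values. In particular, any two members of the same $X_i$ clash.

Let $D$ be the data set with the $7M$ rows $xc_i$, where $1\le i\le M$ and $x\in X_i$. Let $\F$ consist of these rows, the clashing pairs, and their subsets. Let $\theta$ be their frequencies in $D$, which are consistent by definition. With $\varepsilon=1/(7M)$, they are $\theta(\emptyset)=1$ and
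\begin{equation}\label{eq:theta}
\theta(x)=\theta(xc_i)=\varepsilon,\qquad
\theta(c_i)=7\varepsilon,\qquad
\theta(xy)=0
\end{equation}
for $x\in X_i$ and $y$ clashing with $x$. Put $B=c_1\cdots c_M$ and $b=0$.

Suppose that an assignment satisfies $R$. It selects one member of each $X_i$, and no two of these clash. Replace the $M$ corresponding rows of $D$ by their union and $M-1$ empty rows. Every item occurs as often as before, every $x\in X_i$ still shares its row with $c_i$, and no row contains a clashing pair. So the new data set satisfies $\theta$, and one of its rows contains $B$.

Conversely, let $q$ satisfy $\theta$. By~\eqref{eq:theta}, on the rows of $q$ the seven events ``$x$ occurs'', $x\in X_i$, are disjoint and lie inside the event ``$c_i$ occurs''. Their probabilities add up to its probability. Therefore
\begin{equation}\label{eq:cover}
\text{a row of $q$ contains $c_i$ if and only if it contains a member of $X_i$.}
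\end{equation}
If $B$ has positive frequency, some row of $q$ thus contains a member of every $X_i$. No two of these clash, so together they form an assignment satisfying $R$.
\end{proof}

Theorems~\ref{thm:np} and~\ref{thm:main} prove that \textsc{MaxQueryDec} is \np-complete.

\begin{exmp}
To keep the data set small we use shorter clauses. For $(v_1\lor v_2)\land\neg v_1$ we have $X_1=\{x_{01},x_{10},x_{11}\}$, indexed by the values of $v_1$ and $v_2$, and $X_2=\{y\}$, where $y$ sets $v_1=0$. The assignment $v_1=0$, $v_2=1$ merges the first two rows:
\[
(x_{01}c_1,\;\; yc_2,\;\; x_{10}c_1,\;\; x_{11}c_1)
\quad\longrightarrow\quad
(x_{01}yc_1c_2,\;\; \emptyset,\;\; x_{10}c_1,\;\; x_{11}c_1).
\]
The known frequencies stay the same, while that of $c_1c_2$ rises from $0$ to $1/4$.
\end{exmp}

\section{The Maximum Entropy Query is PP-hard}

Instead of bounding a query we may estimate it from the distribution $q$ having the largest \emph{entropy} $-\sum_r q(r)\log q(r)$, where $r$ ranges over the rows of $q$.

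\begin{problem}[\textsc{EntrQueryDec}]
The input is as in \textsc{MaxQueryDec}. Does $B$ have frequency greater than $b$ under the distribution of largest entropy satisfying $\theta$?
\end{problem}

We start from the same counting problem as~\cite{tatti}. Bailey, Dalmau and Kolaitis~\cite{bdk} proved that it is \pp-complete to decide whether a 3CNF formula on $L$ variables has at least $2^{L/2}$ satisfying assignments. Hence it is \pp-hard to decide whether the fraction of satisfying assignments exceeds a given rational $b$: take $b=(\lceil 2^{L/2}\rceil-1)/2^L$.

\begin{thm}\label{thm:entropy}
\textsc{EntrQueryDec} is \pp-hard, even if the members of $\F$ have at most two items.
\end{thm}

\begin{proof}
Given a formula $R$ on $L$ variables, take $\F$ and $B$ from the proof of Theorem~\ref{thm:main}, and define $\theta$ by~\eqref{eq:theta} with $\varepsilon=1/8$. For each clause add an item of frequency $1/8$ standing for its eighth, falsifying, assignment. Add the new clashing pairs to $\F$ with frequency $0$.

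For a truth assignment $t$, let the row $r(t)$ consist of the restrictions of $t$ to the $M$ clauses, together with those $c_i$ for which $t$ satisfies $C_i$. These $2^L$ rows are distinct. The uniform distribution $p$ on them satisfies $\theta$, because the eight assignments of a clause are equally likely, $c_i$ accompanies exactly the seven in $X_i$, and restrictions of one $t$ never clash.

Let $q$ be any distribution satisfying $\theta$. The eight assignments of a clause clash pairwise and have total frequency $1$, so a row of $q$ contains exactly one of them. The $M$ assignments in the row do not clash, so they are the restrictions of some $t$. By~\eqref{eq:cover}, whose proof did not use the value of $\varepsilon$, the row is $r(t)$.

The uniform distribution is the unique maximiser of entropy on a finite set, so $p$ is the distribution of largest entropy satisfying $\theta$. Under $p$ the frequency of $B$ is the fraction of assignments satisfying $R$, and we keep the threshold $b$.
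\end{proof}

With $b=0$ this also reduces \textsc{3SAT} to \textsc{EntrQueryDec}.

\section{Testing Consistency is NP-complete}

In the last problem consistency is no longer promised.

\begin{problem}[\textsc{Consistent}]
The input is an antimonotonic family $\F$ with rational frequencies $\theta$. Does some distribution satisfy $\theta$?
\end{problem}

\begin{thm}\label{thm:consistent}
\textsc{Consistent} is \np-complete, even if the members of $\F$ have at most two items.
\end{thm}

\begin{proof}
The verifier of Theorem~\ref{thm:np} accepts only after finding a distribution that satisfies $\theta$. With $B=\emptyset$ and $b=0$ it therefore shows membership in \np.

For hardness, take the instance of Theorem~\ref{thm:main} and, following~\cite{tatti}, add an item $c_0$ with $\theta(c_0)=\theta(c_0c_i)=1/(7M)$ for $i=1,\ldots,M$. If $R$ is satisfiable, putting $c_0$ into the merged row gives a data set satisfying $\theta$. Conversely, if $q$ satisfies $\theta$, then every row of $q$ containing $c_0$ contains $B$. So $B$ has positive frequency, and $R$ is satisfiable by the proof of Theorem~\ref{thm:main}.
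\end{proof}

\section{Relation to Earlier Work}\label{sec:related}

The three complexity results appear in Tatti~\cite{tatti}, who relates his construction to Cooper's proof for belief networks~\cite{cooper}. From~\cite{tatti} we keep the clause items, the query $c_1\cdots c_M$ and the item $c_0$. His reduction ties a clause item to its three variables through all sixteen subsets of an itemset of size four, and an inclusion--exclusion lemma recovers their joint distribution. In ours a clause item is a disjoint union, so a single sum replaces the lemma. Consistency and the yes-instances are both witnessed by data sets with $7M$ rows. The price is a family of $O(M^2)$ itemsets in place of $O(M)$.

Kaski, Mannila and Mohapatra~\cite{kmm} give frequency $1/n$ to each vertex of an $n$-vertex graph and frequency $0$ to each edge. These frequencies are realised by $n$ singleton rows, much as ours are realised by $D$. They prove that the least possible probability of the union is the fractional chromatic number divided by $n$. After complementing the events, this shows that computing the maximal frequency is \np-hard for known itemsets of size at most two, so that restriction is not new. Their argument rests on the hardness of the fractional chromatic number, whose standard proofs use the ellipsoid method~\cite{gls} or probabilistically checkable proofs~\cite{ly}. With the clause items we only need to know whether one row can exist, and no optimum has to be identified.

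The clash graph is the classical one behind Karp's reduction to \textsc{Clique}~\cite{karp}, in the form with local assignments used by Feige et al.~\cite{fglss}. Forcing a choice by exclusive events whose probabilities add up is familiar from the colouring reductions for probabilistic satisfiability~\cite{gkp} and \textsc{FreqSat}~\cite{calders}. Hardness of consistency for single events and pairs is also known from the study of correlation polytopes~\cite{pitowsky}.

\section{Conclusions}

The hardness of the upper bound query comes from one observation: disjoint rows of $D$ can be merged without changing the known frequencies, as long as no clashing pair is brought together. This gives a direct reduction from \textsc{3SAT} in which every frequency is read off a short table. One more item gives the hardness of consistency. One more item per clause, with a different value of $\varepsilon$, gives the hardness of the Maximum Entropy query.

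\end{document}
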